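# Finite Neural Networks as Gaussian Mixtures in Deterministic Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The output distribution of a finite neural network with Gaussian parameters can be approximated by a Gaussian mixture with a guaranteed error in the 2-Wasserstein distance. However, the known construction discretizes every hidden layer, and its worst-case cost is exponential in the width. In this work, we remove this curse of dimensionality. For networks of any fixed depth, we give a deterministic algorithm that returns an $\varepsilon$-close Gaussian mixture in time polynomial in the width and in $1/\varepsilon$. The number of components is polylogarithmic in $1/\varepsilon$ and independent of the width. The mean weights are arbitrary matrices of bounded spectral norm, the parameters of a layer may be correlated, and the activation may be ReLU, tanh or GELU. We require the noise of each layer to be bounded and non-degenerate. The main ingredient is a new inequality that compares the complex Laplace transform of all the neurons of a network with that of a Gaussian vector.

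## 1. Introduction

Stochastic neural networks (SNNs) are networks whose weights and biases are random. They include Bayesian networks trained by variational inference and networks with injected noise. Their predictions are probability distributions with no closed form. Sampling approximates these distributions, but only with some probability of failure. The Gaussian process limit (Neal, 1996) describes wide networks at initialization, whereas a trained network can stay far from Gaussian however wide it is.

Adams, Patanè, Lahijanian and Laurenti (2026) showed that a trained SNN can be approximated at finitely many inputs by a Gaussian mixture, with a deterministic and arbitrarily small error bound. Their method replaces each hidden layer by a discrete distribution. As they point out, a layer of width $n$ may need more than $\varepsilon^{-n}$ points. This raises the question that we address: *Can the output distribution of a trained SNN be approximated, with a deterministic guarantee, at a cost that is polynomial in the width and in the inverse accuracy?*

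We answer it positively for every fixed depth, under norm bounds and a non-degeneracy condition on the noise. Our algorithm never discretizes a layer. It computes Laplace transforms of linear combinations of neurons, recursively in the depth. A plain expansion of such a transform over subsets of neurons has $n^{\Theta(\log(n/\varepsilon))}$ terms. We show that polynomially many suffice once a suitable Gaussian factor has been divided out.

Our contributions are as follows:

- We give a deterministic polynomial-time approximation scheme for the output distribution of deep SNNs with worst-case mean weights and correlated Gaussian parameters (Theorem 1). To our knowledge, it is the first.
- We prove a Gaussian upper bound on the complex Laplace transform of a network, with an error term that is of higher than second order in the influence of each neuron (Theorem 4).

The exponent of our polynomial is large and is not optimized. The result concerns worst-case complexity, and we report no experiments.

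### 1.1 Related Works

The problem is due to Adams et al. (2026), and Figueiredo et al. (2025) develop related quantization methods for dynamical systems. Quantitative central limit theorems, such as those of Favaro et al. (2025), treat centered i.i.d. weights. Kearns and Saul (1999) bound inference in layered belief networks with weights of order $1/n$. Kuang and Lin (2026) bound the error of moment matching when the variance is small. Closest in aim is the cumulant propagation of Wu et al. (2026), which estimates the mean output under Gaussian inputs to any inverse-polynomial accuracy. It is much faster than our algorithm, but its guarantee is for polynomial activations and holds on average over i.i.d. Gaussian weights.

Our techniques have several precedents. Truncating the Taylor series of a function controlled on a complex disc is the method of Barvinok (2016). Giving each variable its own radius is familiar from Cohen, DeVore and Schwab (2011). De and Servedio (2014) use central limit theorems for deterministic counting. Yi (2026) removes a Gaussian factor to turn a quasi-polynomial subset expansion into a polynomial one, for Gaussian integrals with covariance entries of order $1/n$. In our setting correlations can be of order one, and hidden layers are not Gaussian.

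The proof of Theorem 4 draws on complexified stochastic dynamics (Parisi, 1983), positive representations of complex measures (Weingarten, 2002), and second-order Poincaré inequalities (Chatterjee, 2009). Lemma 9 is a roots-of-unity formula of the kind used by Aaronson and Hance (2014). The final reduction to few components follows Ghosal and van der Vaart (2001).

## 2. Notation

We write $\|\cdot\|$ for Euclidean and operator norms. The product $x\cdot y=\sum_jx_jy_j$ is bilinear, also for complex vectors. Juxtaposition $xy$ of two vectors is their coordinatewise product, and scalar functions act coordinatewise on vectors. For a multi-index $\mu$, $[s^\mu]f$ is the corresponding Taylor coefficient of $f$ at zero. Constants $C,c>0$ may change between occurrences and depend only on the quantities fixed in Theorem 1. Throughout, $n$ exceeds a constant of this kind.

## 3. Preliminaries

The 2-Wasserstein distance $\mathbb W_2(p,q)$ is the infimum of $(\mathbb E\|x-y\|^2)^{1/2}$ over couplings of $x\sim p$ and $y\sim q$. By Villani (2009, Theorem 6.15),

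$$\mathbb W_2^2(p,q)\le2\int\|x\|^2\,d|p-q|.\tag{1}$$

We use four standard facts about a standard Gaussian vector or a Brownian motion $\mathsf W$ with filtration $\mathcal F_t$. Here $Df$ is the gradient or Malliavin derivative. For the first three, see Ledoux (2001), Pisier (1986) and Nualart (2006).

- **Concentration.** If $f$ is real and $A$-Lipschitz, then $\mathbb Ee^{f-\mathbb Ef}\le e^{A^2/2}$.
- **Poincaré inequality.** For $q\ge2$, $\|f-\mathbb Ef\|_{L^q}\le C\sqrt q\,\big\|\|Df\|\big\|_{L^q}$.
- **Clark–Ocone formula and duality.** For Lipschitz $f$, $f-\mathbb Ef=\int\mathbb E[D_tf\mid\mathcal F_t]\cdot d\mathsf W_t$. For adapted square-integrable $u$, $\mathbb E[f\int u\cdot d\mathsf W]=\mathbb E\int D_tf\cdot u_t\,dt$.
- **Boué–Dupuis formula** (Boué and Dupuis, 1998). For bounded measurable $f$, with the supremum over adapted square-integrable drifts,
$$\log\mathbb Ee^{f(\mathsf W)}=\sup_v\mathbb E\Big[f\Big(\mathsf W+\int_0^\cdot v\Big)-\tfrac12\int\|v_t\|^2dt\Big].$$

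## 4. Problem Formulation

### 4.1 Stochastic Neural Networks

An SNN with $K$ hidden layers and widths $n_0,\dots,n_{K+1}\le n$ is given by

$$h_0(x)=x,\qquad z_k(x)=W_kh_{k-1}(x)+b_k,\qquad h_k(x)=\sigma(z_k(x)),\qquad k=1,\dots,K+1.$$

Each pair $(W_k,b_k)$ is jointly Gaussian, and different layers are independent. We fix inputs $\mathcal X=\{x_1,\dots,x_D\}$ and let $z_k,h_k\in\mathbb R^{Dn_k}$ stack the values at these inputs. We call their coordinates *neurons*. The output $z_{K+1}$ has dimension $d=Dn_{K+1}$ and distribution $p_{nn(\mathcal X)}$.

Given $h_{k-1}=h$, the vector $z_k$ is Gaussian. We write its mean as $M_kh+m_k$, where $M_k=I_D\otimes\mathbb EW_k$, and its covariance as $\Sigma_k(h)$.

**Assumption 1.** For a constant $R$ and every layer $k$:

- **(a)** $\|x_i\|\le R\sqrt n$, $\ \|\mathbb EW_k\|\le R$, $\ \|\mathbb Eb_k\|\le R\sqrt n$, $\ \mathrm{Cov}(\mathrm{vec}\,W_k)\preceq(R^2/n)I$, and $\mathrm{Cov}(b_k)\preceq R^2I$.
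- **(b)** The restrictions of $\sigma$ to $(-\infty,0]$ and $[0,\infty)$ extend to holomorphic functions $\sigma_-$ and $\sigma_+$ on the complex $1/R$-neighborhoods of these half-lines, with $|\sigma_\pm'|\le R$.
- **(c)** $\Sigma_k(h_{k-1})\succeq R^{-2}I$ with probability at least $1/2$.

Part (a) is the scaling of standard initializations, but the means are otherwise arbitrary. Part (b) covers ReLU, leaky ReLU, ELU, tanh, softplus, SiLU and GELU. We let $\sigma'(0)$ be the right derivative.

For one input, (c) holds if $b_k$ is independent of $W_k$ and $\mathrm{Cov}(b_k)\succeq R^{-2}I$. For several inputs, suppose that the parameters are independent and that the weight variances are at least $1/(Rn)$. Then (c) holds if the Gram matrix of the vectors $h_{k-1}(x_i)/\sqrt n$ is at least $I/R$ with probability at least $1/2$.

### 4.2 Problem Statement

**Problem 1.** Given $\mathcal X$, the means and covariances of the parameters, and $\varepsilon>0$, find deterministically, in time polynomial in $n/\varepsilon$, a Gaussian mixture $q$ with $\mathbb W_2(p_{nn(\mathcal X)},q)\le\varepsilon$.

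We count arithmetic operations, comparisons, and evaluations of $\sigma$ and of elementary functions.

**Theorem 1.** *Fix $K$, $D$, $n_{K+1}$, $R$ and $\sigma$. There are a constant $C$ and a deterministic algorithm with the following property. For every SNN satisfying Assumption 1 with $n\ge C$, and every $\varepsilon\in[\exp(-n^{1/8}),1/2]$, the algorithm uses at most $(n/\varepsilon)^C$ operations and returns a Gaussian mixture $q$ with at most $C\log^d(1/\varepsilon)$ components such that*

$$\mathbb W_2(p_{nn(\mathcal X)},q)\le\varepsilon.$$

**Remark 1.** No placement of discretization points gives this through the layerwise bound of Adams et al. (2026). By the Gaussian rate–distortion bound, a distribution with $N$ atoms is at distance at least $R^{-1}\sqrt{n_1}\,N^{-1/n_1}$ from the law of $z_1(x)$. Their bound is at least this distance times a product $\mathcal L$ of Lipschitz constants. It is therefore below $\varepsilon$ only if $N\ge(\mathcal L\sqrt{n_1}/(R\varepsilon))^{n_1}$.

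**Remark 2.** There is a barrier to dropping (c). A ReLU network can turn Gaussian biases into nearly uniform bits. For integer $t$, it computes $\mathbf 1\{t\ge0\}$ as $\mathrm{ReLU}(t+1)-\mathrm{ReLU}(t)$. By homogeneity, (a) can be enforced by shrinking the output polynomially. Theorem 1 without (c) would thus estimate the acceptance probability of constant-depth majority circuits in deterministic polynomial time, which to our knowledge is open.

#### 4.2.1 Approach Outline

Section 5 replaces the random weights by additive noise and almost affine layers. Section 6 assigns two influences to each neuron. It shows that a linear combination of neurons has at most a Gaussian Laplace transform, up to a factor to which neurons of small influence contribute very little. Section 7 uses this bound to truncate an expansion over subsets of the top layer, which reduces depth $k$ to polynomially many problems of depth $k-1$. All proofs are in the appendices.

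## 5. Stochastic Neural Networks as Almost Affine Networks

Multiplying all parameters by $3R$ and replacing $\sigma$ by $\sigma(\cdot/3R)$ only rescales the output. We may therefore assume that (c) holds with the lower bound $9I$.

Let $\eta_k,\xi_k\in\mathbb R^{Dn_k}$ be independent standard Gaussian vectors, and let $o=(o_k)$ be deterministic *offsets* with $\|o\|\le n^{1/4}$. Starting from the same $h_0$, consider the network

$$z_k=F_k(h_{k-1},\eta_k)+\xi_k,\qquad h_k=\sigma(z_k)+o_k.\tag{2}$$

**Lemma 2.** *There are maps $F_k$, independent of $o$ and real on real arguments, with the following properties.*

1. *On the tube $\|\mathrm{Im}(h,\eta)\|<n^{1/4}$, $F_k$ is holomorphic, $\|DF_k\|\le C$ and $\|D^2F_k\|\le C/\sqrt n$. Moreover, $F_k(h,\eta)-M_kh-m_k$ is odd in $\eta$.*
2. *With probability at least $1-e^{-cn}$, we have $\|h_{k-1}\|\le C\sqrt n$, $\ \Sigma_k(h_{k-1})\succeq2I$, and*
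$$\big\|F_k(h_{k-1},\eta_k)-M_kh_{k-1}-m_k-(\Sigma_k(h_{k-1})-I)^{1/2}\eta_k\big\|\le e^{-cn^{1/6}}.$$
3. *For $o=0$, the laws of $z_k$ in (2) and in the SNN are within $\mathbb W_2$-distance $e^{-cn^{1/6}}$.*

From now on, $z_k$ and $h_k$ refer to (2). They are $C$-Lipschitz in the noise and in the offsets. The innovation $\nu_k=z_k-M_kh_{k-1}-m_k$ has mean zero given the earlier layers. The maps $F_k$ serve only the analysis, and the algorithm never evaluates them.

## 6. A Gaussian Bound for Complex Laplace Transforms

A *form of depth* $k\le K+1$ is a random variable

$$X=\sum_{l\le k}\theta_l\cdot(h_l-\mathbb Eh_l)+\omega_l\cdot(z_l-\mathbb Ez_l)$$

with complex coefficients. Its *norm* is $\rho=\|(\theta,\omega)\|$. Concentration gives $\mathbb E|e^X|\le e^{C\rho^2}$. Backpropagation for $X$ reads

$$\delta_k=\theta_k,\qquad\gamma_l=\sigma'(z_l)\delta_l,\qquad g_l=\omega_l+\gamma_l,\qquad\delta_{l-1}=\theta_{l-1}+(\partial_hF_l)^\top g_l.\tag{3}$$

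**Definition 1 (Influences).** The influences of $X$ are the vectors $\alpha=\mathbb E\delta$ and $\beta=\mathbb E[zX]$, indexed by the neurons of layers $1,\dots,k$.

Thus $\alpha_j$ is the mean sensitivity of $X$ to the output of neuron $j$, and $\beta_j$ is the covariance of $X$ with its input. The influences can be prescribed freely.

**Proposition 3.** *The linear map $T:(\theta,\omega)\mapsto(\alpha,\beta)$ satisfies $\|T\|,\|T^{-1}\|\le C$. Moreover, $\alpha=\nabla_o\mathbb E[\theta\cdot h+\omega\cdot z]$ and $\alpha_k=\theta_k$.*

**Theorem 4.** *There is a constant $c_0>0$ such that every form of norm $\rho\le n^{1/6}$ satisfies*

$$|\mathbb Ee^X|\le\exp\Big(\tfrac12\mathrm{Re}\,\mathbb EX^2+C\,\Xi(X)\Big),\qquad\Xi(X)=1+\sum_x\min\big(|x|^2,|x|^{2+c_0}\big),$$

*where $x$ ranges over the entries of $(\alpha,\beta)$.*

When most influences are small, $\Xi(X)$ is much smaller than $\rho^2$. For imaginary coefficients the theorem then gives Gaussian decay, with the correct variance, of a strongly oscillating integral. The proof moves the noise along a complex drift that cancels the oscillation. Under this drift, the typical displacement of each neuron is controlled by the influences. The error comes from the neurons that move too far or lie close to the kink of $\sigma$.

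## 7. Algorithmic Framework

Put $L=\log(n/\varepsilon)$, so that $\log n\le L\le2n^{1/8}$. Call forms and offsets *admissible* if their norms are $O(\sqrt L)$. Call a quantity *computable* if, for every constant $a$, it can be approximated within $e^{-aL}$ deterministically in $e^{O(L)}$ operations. Implied constants, and the lower bound on $n$, may depend on $a$ and on the constant in the admissibility bound. Only boundedly many choices of these occur.

**Proposition 5.** *For admissible offsets and every $k\le K+1$, the means $\mathbb Eh_k$ and $\mathbb Ez_k$ are computable. So is $\mathbb Ee^X$ for every admissible form $X$ of depth $k$.*

The recursion first treats *sparse* forms, in which $\theta_k$ has $O(L)$ nonzero entries. A Hermite expansion reduces these to forms of depth $k-1$. General forms are then reduced to sparse ones.

> **Algorithm 1: Laplace transform of a form $X$ of depth $k$**
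>
> 1. Use sparse forms to compute the covariances of the neurons and the matrix $T$.
> 2. Give each top neuron $j$ an integer weight $w_j\ge0$ proportional to $\log_+(1/|\theta_{k,j}|)$.
> 3. Let $X(t)$ be the form obtained by multiplying each influence $\alpha_{k,j}$ by $t^{w_j}$ and keeping all other influences fixed.
> 4. Compute the Taylor polynomial of degree $m=O(L)$ of $\Psi(t)=e^{-\mathbb EX(t)^2/2}\,\mathbb Ee^{X(t)}$. Only sets of top neurons of total weight at most $m$ contribute.
> 5. Return the value of this polynomial at $t=1$, multiplied by $e^{\mathbb EX^2/2}$.

Theorem 4 bounds $\Psi$ by $e^{O(L)}$ on $|t|\le2$, so the truncation is accurate. Since $\sum_j|\theta_{k,j}|^2=O(L)$, only $e^{O(L)}$ sets occur in line 4.

Proposition 5 gives the characteristic function of the output. A linear program then fits a Gaussian mixture to it, which proves Theorem 1.

## 8. Conclusion

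For SNNs of fixed depth with bounded, non-degenerate noise, a deterministic Wasserstein guarantee costs only polynomial time. No structure in the trained means is needed beyond a norm bound. The exponent depends on the depth, the number of inputs and the norm bounds, and we have not made it small. It would be valuable to know whether a low-order version of Algorithm 1 gives useful certificates at practical sizes, and whether the result extends to compact sets of inputs.

## Appendix A. Proof of the Result in Section 5

### Proof of Lemma 2

Write $(W_k,b_k)$ as an affine function of a standard Gaussian vector. By (a), $\sum_iy_i\cdot W_kh(x_i)$ has variance at most $C\|y\|^2\|h\|^2/n$ for deterministic $y$ and $h$. Hence

$$\Sigma_k(h)=\Gamma(h/\sqrt n)\,\Gamma(h/\sqrt n)^\top,$$

where $\Gamma$ is affine, $C$-Lipschitz in operator norm, and $\|\Gamma(0)\|\le C$. In particular, $\lambda_{\min}(\Sigma_k(h))^{1/2}$ is $C/\sqrt n$-Lipschitz.

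Suppose that $F_1,\dots,F_{k-1}$ have been constructed. In the SNN, $\mathbb E\|h_{k-1}\|^2\le Cn$. By part 3 for layer $k-1$, the same holds in (2) with $o=0$, and there $\lambda_{\min}(\Sigma_k(h_{k-1}))^{1/2}\ge2.9$ with probability at least $1/3$. Offsets move $h_{k-1}$ by at most $Cn^{1/4}$. Concentration therefore gives a constant $A$ such that, with probability at least $1-e^{-cn}$,

$$\|h_{k-1}\|,\|\eta_k\|\le A\sqrt n,\qquad2I\preceq\Sigma_k(h_{k-1})\preceq AI.\tag{4}$$

Choose real, compactly supported functions of Gevrey class $3/2$ that equal $e^s$ on $[0,2A^2]$ and $\sqrt{s-1}$ on $[2,A]$, respectively. Their Fourier transforms are $O(e^{-c|t|^{2/3}})$. Restricting the Fourier inversion integrals to $|t|\le n^{1/4}$ gives entire functions $f_1,f_2$, which differ from them by at most $e^{-cn^{1/6}}$ on $\mathbb R$. For $x=(x_1,x_2)$, define

$$\mathcal E(x)=e^{-x\cdot x}f_1(x\cdot x)\,f_2\big(\Gamma(x_1)\Gamma(x_1)^\top\big)x_2,\qquad F_k(h,\eta)=M_kh+m_k+\sqrt n\,\mathcal E\Big(\frac{(h,\eta)}{\sqrt n}\Big).$$

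Oddness in $\eta$ is clear, and part 2 holds on the event (4).

Let $\|\mathrm{Im}\,x\|<n^{-1/4}$ and $r=\|\mathrm{Re}\,x\|$. The argument $H$ of $f_1$ or $f_2$ is within $C(1+r)n^{-1/4}$ of a real number or a real symmetric matrix. Thus $\|e^{itH}\|\le e^{C(1+r)}$ for $|t|\le n^{1/4}$. By Duhamel's formula, the first two $x$-derivatives of $e^{itH}$ are at most $(1+t^2)e^{C(1+r)}$. Integrating in $t$ and using $|e^{-x\cdot x}|\le Ce^{-r^2}$ shows that $D\mathcal E$ and $D^2\mathcal E$ are bounded. This proves part 1.

For part 3, note that $\mathbb E\|W_k(h-h')\|^2\le C\|h-h'\|^2$. So the error inherited from layer $k-1$ grows by a constant factor. Given the same $h_{k-1}$, part 2 couples the two versions of $z_k$ within $e^{-cn^{1/6}}$ outside an event of probability $e^{-cn}$. Their fourth moments are polynomial in $n$, so this event contributes at most $e^{-cn}$. ∎

## Appendix B. Proofs of the Results in Section 6

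### B.1 Proof of Proposition 3

Almost surely no $z_j$ vanishes, and then $\delta=\nabla_o(\theta\cdot h+\omega\cdot z)$. Dominated convergence gives the formula for $\alpha$.

Substitute $\theta'_{l-1}=\theta_{l-1}+M_l^\top\omega_l$ and $\theta'_k=\theta_k$. This change of variables is bounded with bounded inverse, and $X=\theta'\cdot h+\omega\cdot\nu$ up to a constant. As $\mathbb E\nu=0$ for all offsets,

$$\alpha=(D_o\mathbb Eh)^\top\theta',\qquad\beta=\mathrm{Cov}(z,h)\theta'+\mathrm{Cov}(z,\nu)\omega.$$

All three matrices are bounded, by the Lipschitz property and the Poincaré inequality. The first is block triangular with identity diagonal blocks. The last is block triangular with diagonal blocks $\mathrm{Cov}(\nu_l)\succeq I$. There are at most $K+1$ blocks, so both have bounded inverses. ∎

### B.2 Three Lemmas

**Lemma 6 (Complex drifts).** *Let $f$ be holomorphic, with at most exponential growth, on $\mathbb R^N+i\Omega$, where $\Omega\ni0$ is open and convex. Let $v$ be a bounded adapted complex drift such that $\mathrm{Im}\int_0^tv$ stays in a fixed compact subset of $\Omega$. Then*

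$$\mathbb Ef(\mathsf W_1)=\mathbb E\Big[f\Big(\mathsf W_1+\int_0^1v\Big)\exp\Big(-\int_0^1v\cdot d\mathsf W-\tfrac12\int_0^1v\cdot v\Big)\Big].$$

*Proof.* The function $f_t(x)=\mathbb Ef(x+\mathsf W_1-\mathsf W_t)$ is holomorphic and solves the backward heat equation. By Itô's formula, $f_t(\mathsf W_t+\int_0^tv)$ times the exponential at time $t$ is a local martingale. Its supremum is integrable, so it is a martingale. ∎

The next lemma provides a random substitute for the analytic continuation of $\sigma$ across its kink. Fix a small constant $\kappa_0\le1/2$ such that $\sigma_\pm'$ and $\sigma_\pm''$ are bounded within distance $\kappa_0$ of their half-lines. Let $\varphi_\kappa$ be the density of $\mathcal N(0,\kappa^2)$.

**Lemma 7 (Crossing the kink).** *Let $0<\kappa\le\kappa_0$, $x\in\mathbb R$, $z\sim\mathcal N(x,\kappa^2)$, and $\Delta\in\mathbb C$ with $|\Delta|\le\kappa$. There is a complex random variable $\tilde h$, a function of $z$ and of independent randomness, such that*

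$$\int_{\mathbb R}V(\sigma(s))\varphi_\kappa(s-x-\Delta)\,ds=\mathbb EV(\tilde h)$$

*for all $V$ holomorphic and of exponential growth on a strip containing $\{|\mathrm{Im}|\le C|\Delta|\}$. With $\ell=\min(\kappa,|z|)$,*

$$|\tilde h-\sigma(z)-\sigma'(z)\Delta|\le C|\Delta|\min(1,|\Delta|/\ell).\tag{5}$$

*Proof.* Assume $\Delta\ne0$. Shifting both half-lines by $\Delta$ turns the integral into

$$\mathbb EV(\sigma_{\mathrm{sgn}\,z}(z+\Delta))+\int_0^\Delta[V(\sigma_+(s))-V(\sigma_-(s))]\varphi_\kappa(s-x-\Delta)\,ds.\tag{6}$$

On $\{|z|>2|\Delta|\}$ put $\tilde h=\sigma_{\mathrm{sgn}\,z}(z+\Delta)$. Then (5) follows from Taylor's theorem.

Let $P=\mathbb P(|z|\le2|\Delta|)$, and let $s_0$ maximize $\varphi_\kappa(s-x)$ over real $|s|\le|\Delta|$. The density in (6) has modulus at most $\sqrt e\,\varphi_\kappa(s_0-x)$. Integrating over an interval of length $|\Delta|$ from $s_0$ towards $x$ gives $P\ge|\Delta|\varphi_\kappa(s_0-x)/\sqrt e$.

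The remaining part of (6) is therefore $P\int V\,d\mu$, for a complex measure $\mu$ of total mass $1$ and total variation at most $1+2e<7$. It is supported within distance $r=C|\Delta|$ of $\sigma(0)$. Put $\mu_m=\int(h-\sigma(0))^m\,d\mu(h)$. The function

$$1+2\,\mathrm{Re}\sum_{m\ge1}\mu_m(15r)^{-m}e^{-imt}$$

is nonnegative, since $14\sum_{m\ge1}15^{-m}=1$. On $\{|z|\le2|\Delta|\}$, draw $t$ with this density relative to $dt/2\pi$ and set $\tilde h=\sigma(0)+15re^{it}$. The moments of $\tilde h-\sigma(0)$ are then the $\mu_m$, so its law integrates $V$ as $\mu$ does. Here (5) holds because $\ell\le2|\Delta|$. ∎

**Lemma 8 (Products of gates).** *Let $\Lambda\ge1$, and let $P=A_1\cdots A_m$ be a product of boundedly many matrices of dimension $O(n)$, which depend on a standard Gaussian vector. Suppose that each factor is either*

- *$\mathrm{diag}(s(z))$, with $|s|\le C$, $|s'|\le C\Lambda$ and $z$ a $C$-Lipschitz vector, or*
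- *bounded by $C$ and $C/\sqrt n$-Lipschitz in operator norm.*

*Then $\sum_j\|(Px)_j\|_{L^q}^2\le C_q\Lambda^{2m}\|x\|^2$ for every deterministic $x$ and every $q\ge2$.*

*Proof.* We use induction on $m$, for all $q$ at once. The case $m=0$ is trivial. Let $P_{<l}$ and $P_{>l}$ be the products before and after $A_l$. The product rule gives

$$\|\nabla(Px)_j\|^2\le\frac{C\|x\|^2}n+C\Lambda^2\sum_{l,i}|(P_{<l})_{ji}|^2\,|(P_{>l}x)_i|^2.$$

By the Poincaré, Minkowski and Hölder inequalities,

$$\|(Px)_j\|_{L^q}^2\le2|\mathbb E(Px)_j|^2+\frac{C_q\|x\|^2}n+C_q\Lambda^2\sum_{l,i}\|(P_{<l})_{ji}\|_{L^{2q}}^2\,\|(P_{>l}x)_i\|_{L^{2q}}^2.$$

Sum over $j$. Apply the induction hypothesis to the columns of $P_{<l}$, and then to $P_{>l}x$. ∎

### B.3 Proof of Theorem 4

**Setup.** Absorb the offsets into the maps $F_l$. For each neuron take $\kappa_j\in(0,\kappa_0]$, to be chosen in Step 3, and put $\lambda_j=(1-\kappa_j^2)^{1/2}$. No constant below depends on $\kappa$.

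Split $\xi=\lambda\xi'+\kappa\xi''$, with $\xi'$ and $\xi''$ independent standard Gaussian vectors. The noise $\zeta=(\eta_1,\xi_1',\xi_1'',\dots,\eta_k,\xi_k',\xi_k'')$ has $3k$ blocks, which we reveal in turn. Precisely, $\zeta=B_{3k}$, where $B_t=\int_0^t\Pi_s\,d\mathsf W_s$ and $\Pi_t$ projects onto block $\lceil t\rceil$. Time integrals run over $[0,3k]$, except that $\int'$ and $\int''$ run over the unit intervals of $\xi_l'$ and $\xi_l''$ for the layer $l$ under discussion.

Given a direction $y=(y_l^\eta,y_l',y_l'')_l$ and sources $\mathsf p,\mathsf q$, the linearized network is

$$\dot z_l=DF_l[\dot h_{l-1},y_l^\eta]+\lambda y_l'+\kappa y_l''+\mathsf p_l,\qquad\dot h_l=\sigma'(z_l)\dot z_l+\mathsf q_l,\qquad\dot h_0=0.\tag{7}$$

Let $G=((\partial_\eta F_l)^\top g_l,\lambda g_l,\kappa g_l)_l$ be the gradient of $X$ in $\zeta$. Induction on $l$, and telescoping with (3), give

$$\|\dot z\|\le C(\|y\|+\|\mathsf p\|+\|\mathsf q\|),\qquad\theta\cdot\dot h+\omega\cdot\dot z=G\cdot y+g\cdot\mathsf p+\delta\cdot\mathsf q.\tag{8}$$

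Define

$$u_t=\Pi_t\mathbb E[G\mid\mathcal F_t],\qquad\bar\gamma_t=\mathbb E[\gamma\mid\mathcal F_t],\qquad y^0=\int u,\qquad Q=G\cdot y^0-\tfrac12\int u\cdot u.$$

Let $\chi$ be the solution $\dot z$ of (7) with $y=y^0$ and no sources. All these vectors, and those in (3), have norm at most $C\rho$ everywhere. The Clark–Ocone and duality formulas give

$$X=\int u\cdot dB,\qquad\mathbb EQ=\tfrac12\mathbb EX^2,\qquad\mathbb E\chi=\beta.\tag{9}$$

With $\ell_j=\min(\kappa_j,|z_j|)$, we measure errors by

$$\Phi(x)=\sum_j|x_j|^2\Big(\kappa_j^2+\frac{|x_j|}{|x_j|+\ell_j}\Big),\qquad\mathsf N=1+\Phi(\delta)+\Phi(\chi)+\int\Phi(\bar\gamma_t)\,dt.$$

The function $\Phi$ is convex and increasing in each $|x_j|$. It satisfies $\Phi(x)\le2\|x\|^2$ and $\Phi(x+x')\le4\Phi(x)+4\Phi(x')$. The fraction in its definition lies between $\frac12\min(1,|x_j|/\ell_j)$ and $\min(1,|x_j|/\ell_j)$.

**Step 1: Deforming the contour.** We prove that

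$$|\mathbb Ee^X|^2\le\mathbb E\exp(2\,\mathrm{Re}\,Q+C\mathsf N).\tag{10}$$

We build a complex trajectory $(z_l+\Delta_l,\tilde h_l)$, driven by a drift $u-e$, starting from $\tilde h_0=h_0$. Write $[x]_j=x_j\mathbf 1\{|x_j|\le\kappa_j/2\}$. In layer $l$, take $e=0$ on the block $\eta_l$, and put

$$r_l=\omega_l+F_l(\tilde h_{l-1},\eta_l+y_l^{0,\eta})-F_l(h_{l-1},\eta_l).$$

Restricting $\bar\gamma_t$ to layer $l$, take

$$e_t=\lambda^{-1}(r_l-[r_l])+\lambda(\bar\gamma_t-[\bar\gamma_t])\ \text{ on }\xi_l',\qquad e_t=\kappa\bar\gamma_t\ \text{ on }\xi_l''.$$

The drift on $\xi_l''$ is then the constant $\kappa\omega_l$, and the total displacement is

$$\Delta_l=r_l-\omega_l+\lambda{\int}'(u-e)+\kappa{\int}''(u-e)=[r_l]+\lambda^2{\int}'[\bar\gamma_t]\,dt.$$

So $|\Delta_j|\le\kappa_j$, and $\Delta_l$ is known before $\xi_l''$ is revealed. Define $\tilde h_l$ coordinatewise by Lemma 7, with $x=z_l-\kappa\xi_l''$. By induction, $\|r_l\|$, $\|\Delta_l\|$ and $\|\tilde h_l-h_l\|$ are at most $C\rho$. Hence all arguments stay well inside the tube of Lemma 2.

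To justify the deformation, set $\theta_0=0$, $V_k(h)=e^{\theta_k\cdot h}$, and

$$U_l(x)=\int e^{\omega_l\cdot s}V_l(\sigma(s))\prod_j\varphi_1(s_j-x_j)\,ds,\qquad V_{l-1}(h)=e^{\theta_{l-1}\cdot h}\,\mathbb EU_l(F_l(h,\eta_l)).$$

Each $U_l$ is entire, and each $V_l$ is holomorphic on the tube. They grow at most exponentially when the imaginary part is bounded. Also, $V_0(h_0)=\mathbb Ee^{\theta\cdot h+\omega\cdot z}$.

We unfold this recursion from $l=1$, conditionally on the past. Lemma 6 applies to the block $\eta_l$. It also applies to $\xi_l'$, since integrating out $\xi_l''$ leaves an entire function. In the integral over $\xi_l''$, completing the square produces the factor

$$\exp\big(\omega_l\cdot(z_l+\Delta_l)-(\kappa\omega_l)\cdot\xi_l''-\tfrac12(\kappa\omega_l)\cdot(\kappa\omega_l)\big),$$

which does not depend on $\xi_l''$. What remains is the integral of Lemma 7 in each coordinate. We obtain $\mathbb Ee^X=\mathbb Ee^Z$, where

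$$Z=X+\theta\cdot(\tilde h-h)+\omega\cdot\Delta-\int(u-e)\cdot dB-\tfrac12\int(u-e)\cdot(u-e).$$

The pair $(\Delta,\tilde h-h)$ solves (7) with $y=\int(u-e)$. Here $\|\mathsf p\|\le C\rho^2/\sqrt n$ by Taylor's theorem, and $\mathsf q$ is bounded by (5). By (8) and (9),

$$Z=Q+\int e\cdot dB-\int(G-u)\cdot e-\tfrac12\int e\cdot e+g\cdot\mathsf p+\delta\cdot\mathsf q.\tag{11}$$

We claim that the last four terms are $O(\mathsf N)$. Let $r_l^0=\chi_l-\lambda^2\int'\bar\gamma-\kappa^2\int''\bar\gamma$, so that $\Phi(r_l^0)\le C\mathsf N$. Then

$$r_l-r_l^0=\mathsf p_l+\partial_hF_l\big[\sigma'(z_{l-1})(\Delta_{l-1}-\chi_{l-1})+\mathsf q_{l-1}\big],$$

$$\Delta_l-\chi_l=r_l-r_l^0-\lambda{\int}'e-\kappa{\int}''e.$$

The definition of $e$ gives $\|e_t\|^2\le C\Phi(r_l)+C\Phi(\bar\gamma_t)$ in layer $l$, and (5) gives $\|\mathsf q_l\|^2\le C\Phi(\Delta_l)$. Induction on $l$ now bounds each of the following by $C\mathsf N$, in this order:

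$$\|r_l-r_l^0\|^2,\quad\Phi(r_l),\quad{\int}'\|e\|^2+{\int}''\|e\|^2,\quad\|\Delta_l-\chi_l\|^2,\quad\Phi(\Delta_l),\quad\|\mathsf q_l\|^2.$$

Next, $|g\cdot\mathsf p|\le C\rho^3/\sqrt n\le C$. Bounding $|\delta_j|$ and $|\Delta_j|$ by their maximum gives $|\delta\cdot\mathsf q|\le C\Phi(\delta)+C\Phi(\Delta)$.

Finally, let $a_j=\max(|\gamma_j|,|\bar\gamma_{t,j}|,|r_j|)$. On $\xi_l'$, the $j$-th term of $(G-u)\cdot e$ is at most $Ca_j^2$, and it vanishes unless $a_j>\kappa_j/2$. On $\xi_l''$, it is at most $2\kappa_j^2a_j^2$. Thus $|(G-u)\cdot e|\le C\Phi(a)$, and the claim follows.

We have shown that $\mathrm{Re}\,Z\le\mathrm{Re}\,Q+\int\mathrm{Re}\,e\cdot dB+C\mathsf N$ and $\int\|e\|^2\le C\mathsf N$. Since $\mathbb E\exp(2\int\mathrm{Re}\,e\cdot dB-2\int\|\mathrm{Re}\,e\|^2)=1$, the Cauchy–Schwarz inequality gives (10).

**Step 2: The exponential moment.** We prove that

$$\log\mathbb E\exp(2\,\mathrm{Re}\,Q+C\mathsf N)\le\mathrm{Re}\,\mathbb EX^2+C'\,\mathbb E\mathsf N.\tag{12}$$

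The exponent is a bounded functional of the path, so the Boué–Dupuis formula applies. Fix a real adapted drift $v$ and put $w_t=\int_0^t\Pi_sv_s\,ds$. Then $\|w_t\|^2\le\int\|v\|^2$. A superscript $v$ means evaluation on the shifted path, and a superscript $w$ means evaluation at $\zeta+w$.

Fix a small constant $\iota\in(0,1)$. Call a quantity *small* if its expected modulus is at most $C\iota\,\mathbb E\int\|v\|^2+C_\iota\mathbb E\mathsf N$, with $C$ independent of $\iota$.

Let $w$ be any of the $w_t$, and put $\mathsf m_j=\min(1,|z_j^w-z_j|/\ell_j)$. Then $|\sigma'(z_j^w)-\sigma'(z_j)|\le C\mathsf m_j$. Distinguishing whether $|z_j^w-z_j|\le|x_j|/\sqrt\iota$ shows that, for every $x$,

$$\sum_j\mathsf m_j|x_j|^2\le C\iota\|w\|^2+2\iota^{-1/2}\Phi(x).\tag{13}$$

Also $\|DF_l^w-DF_l\|\le C\|w\|/\sqrt n$. Subtracting the two recursions (3) yields

$$\|\delta^w-\delta\|^2+\|\gamma^w-\gamma\|^2+\|G^w-G\|^2\le C\sum_j\mathsf m_j|\delta_j|^2+\frac{C\rho^2}n\|w\|^2,$$

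which is small. As $w_t$ is $\mathcal F_t$-measurable,

$$u_t^v-u_t=\Pi_t\mathbb E[G^{w_t}-G\mid\mathcal F_t],\qquad\bar\gamma_t^v-\bar\gamma_t=\mathbb E[\gamma^{w_t}-\gamma\mid\mathcal F_t].$$

Hence $\int\|u^v-u\|^2$ and $\int\|\bar\gamma^v-\bar\gamma\|^2$ are small.

Now let $w=w_{3k}$. The pair $(\chi,\sigma'(z)\chi)$ solves the system (7) of the *shifted* network, with direction $y^0$ and sources

$$\mathsf q=(\sigma'(z)-\sigma'(z^w))\chi,\qquad\|\mathsf p\|\le C\rho\|w\|/\sqrt n.$$

By (13), $\|\mathsf q\|^2$ is small. By (8), so is $\|\chi^v-\chi\|^2$, and

$$|(G^w-G)\cdot y^0|=|g^w\cdot\mathsf p+\delta^w\cdot\mathsf q|\le Cn^{-1/6}\|w\|+\|\delta^w-\delta\|\|\mathsf q\|+C\sum_j\mathsf m_j(|\delta_j|^2+|\chi_j|^2).$$

The right-hand side is small. Next, expand

$$Q^v-Q=(G^w-G)\cdot y^0+\int(G-u)\cdot(u^v-u)+\int\Big(G^w-G-\frac{u^v-u}2\Big)\cdot(u^v-u).$$

The first and last terms are small. The middle term has mean zero, because $u_t^v-u_t$ is adapted and lies in the range of $\Pi_t$.

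Either $\ell_j^w\ge\ell_j/2$ or $\mathsf m_j\ge1/2$. Hence $\Phi^w(x)\le2\Phi(x)+2\sum_j\mathsf m_j|x_j|^2$. For $x=\delta,\chi,\bar\gamma_t$ we combine this with $\Phi^w(x^v)\le4\Phi^w(x)+8\|x^v-x\|^2$, and find that $\mathsf N^v$ is small. For $\iota$ small enough, the cost $\frac12\mathbb E\int\|v\|^2$ absorbs all terms in $v$. Together with (9), this gives (12).

**Step 3: Choosing $\kappa$.** It remains to find $\kappa$ with $\mathbb E\mathsf N\le C\,\Xi(X)$. The random vector $x=(\delta,\chi)$ has mean $(\alpha,\beta)$. By Proposition 3, it depends linearly on this mean.

*Claim.* There is a constant $C_0$ such that, for every form and every $\iota\in(0,1]$, some random vector $\hat x$ satisfies

$$\mathbb E\|x-\hat x\|^2\le C\iota\|(\alpha,\beta)\|^2,\qquad\sum_j\|\hat x_j\|_{L^8}^{7/3}\le C\iota^{-C_0}\|(\alpha,\beta)\|_{\ell^{7/3}}^{7/3}.\tag{14}$$

List $\delta_k,\dots,\delta_1,\chi_1,\dots,\chi_k$ as $x^1,\dots,x^{2k}$. By (3) and (7), $x^i$ is an affine function of the gated vectors $\sigma'(z)x^{i'}$ with $i'<i$. Its linear part is bounded on $L^2$, being composed of blocks of $DF_l$ and their transposes, bounded deterministic matrices, conditional expectations and time integrals.

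Take constants $1\le\Lambda_0\le\Lambda_1\le\cdots$, and let $s_i$ be a mollification of $\sigma'$ at scale $1/\Lambda_i$. Then $|s_i|\le C$ and $|s_i'|\le C\Lambda_i$. Since $z_j$ has density at most one,

$$\|s_i(z_j)-\sigma'(z_j)\|_{L^4}^2\le C\Lambda_i^{-1/2}.$$

Define $\hat x^i$ by applying the same affine function to the vectors $s_{i'}(z)\hat x^{i'}$, and then adding a deterministic vector so that $\mathbb E\hat x^i=\mathbb Ex^i$. We still have $\|\hat x^i\|\le C\rho$.

Differentiate $\hat x_j^i$ and unroll the recursion. This gives boundedly many terms.

- If the derivative falls on some $DF_l$, the term has norm at most $C\rho/\sqrt n$.
- If it falls on the gate of $\hat x^{i'}$, the squared norm is at most $C\Lambda_{i-1}^2\sum_l|P_{jl}|^2|\hat x_l^{i'}|^2$. Here $P$ is a product as in Lemma 8, with $\Lambda=\Lambda_{i-1}$.
- A term that passes through a conditional expectation is an average of such terms, over $t$ and over an independent continuation of the path after time $t$. Some factors are then evaluated at the endpoint of this continuation. That endpoint has the law of $\zeta$ and is jointly Gaussian with it, so Lemma 8 still applies.

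As in the proof of Lemma 8, we get

$$\|\hat x_j^i\|_{L^q}^2\le2|\mathbb Ex_j^i|^2+\frac{C_q\rho^2}n+\sum_{i'<i}\sum_l\mathsf K_{jl}^{i'}\|\hat x_l^{i'}\|_{L^{2q}}^2.$$

By Lemma 8 for $P$ and $P^\top$, the nonnegative matrices $\mathsf K^{i'}$ have row and column sums at most $C_q\Lambda_{i-1}^C$. By Schur's test, the same bound holds for their norms on $\ell^{p/2}$, for all $p\ge2$. Proposition 3 and Hölder's inequality give $n^{1/p-1/2}\rho\le C\|(\alpha,\beta)\|_{\ell^p}$. Induction on $i$ therefore yields

$$\Big(\sum_j\|\hat x_j^i\|_{L^q}^p\Big)^{1/p}\le C_q\Lambda_{i-1}^C\|(\alpha,\beta)\|_{\ell^p}.\tag{15}$$

With $p=2$ and $q=4$, this implies

$$\mathbb E\|(s_i(z)-\sigma'(z))\hat x^i\|^2\le C\Lambda_i^{-1/2}\Lambda_{i-1}^C\rho^2.$$

Choose $\Lambda_0=1/\iota$ and $\Lambda_i=\Lambda_{i-1}^{C'}$, with $C'$ large. Each of these errors is then at most $C\iota\rho^2$. They propagate through maps that are bounded on $L^2$, which proves the first bound in (14). The second is (15) with $p=7/3$ and $q=8$. This proves the claim.

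Now split $(\alpha,\beta)=\sum_{m\ge0}a_m$. The piece $a_0$ holds the entries of modulus greater than one, and for $m\ge1$, $a_m$ holds those with modulus in $(2^{-m},2^{1-m}]$. Put $c_0=1/(6C_0+6)$. For $m\ge1$, apply the claim to the form with influences $a_m$, taking $\iota=2^{-2c_0m}$. Both right-hand sides in (14) are then at most

$$C2^{-2c_0m}\|a_m\|^2\le C2^{-c_0m}\,\Xi(X).$$

The piece $a_0$ contributes to $x$ a vector of squared norm at most $C\,\Xi(X)$. Let $\hat x=(\hat\delta,\hat\chi)$ be the sum of the approximants for $m\ge1$, and put $\tau_j=n^{-1}+\|\hat\delta_j\|_{L^8}+\|\hat\chi_j\|_{L^8}$. By the triangle inequality,

$$\mathbb E\|x-\hat x\|^2+\sum_j\tau_j^{7/3}\le C\,\Xi(X).\tag{16}$$

The vector $\hat x$ is bounded and depends continuously on $\kappa$, because its gates are continuous and the pieces $a_m$ do not depend on $\kappa$. So $\tau$ is continuous in $\kappa$. Brouwer's theorem on the cube $\prod_j[n^{-1/3},\kappa_0]$ gives a choice with $\kappa_j=\min(\kappa_0,\tau_j^{1/3})$ for all $j$.

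The density bound on $z_j$ gives $\|\ell_j^{-1/2}\|_{L^{3/2}}\le C\kappa_j^{-1/2}$. Let $Y$ be a random vector with $\|Y_j\|_{L^8}\le C\tau_j$. If $\kappa_j=\tau_j^{1/3}$, the $j$-th term of $\Phi(Y)$ has expectation at most

$$\kappa_j^2\,\mathbb E|Y_j|^2+\mathbb E\big[|Y_j|^{5/2}\ell_j^{-1/2}\big]\le C\tau_j^{7/3}.$$

Otherwise $\tau_j\ge\kappa_0^3$, and the expectation is at most $C\tau_j^2\le C\tau_j^{7/3}$.

Apply this to $\hat\delta$, $\hat\chi$ and $\mathbb E[\sigma'(z)\hat\delta\mid\mathcal F_t]$, and use $\Phi\le2\|\cdot\|^2$ for the remainders. By (16), $\mathbb E\mathsf N\le C\,\Xi(X)$. Together with (10) and (12), this proves the theorem. ∎

## Appendix C. Proofs of the Results in Section 7

**Lemma 9 (Extracting coefficients).** *Let $f$ be entire. Suppose that $f$ is computable and bounded by $e^{O(L)}$ at all points of norm $O(\sqrt L)$. Then $\sqrt{\mu!}\,[s^\mu]f$ is computable for $|\mu|=O(L)$.*

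*Proof.* Let $P>|\mu|$. Average $t^{-|\mu|}r^{-\mu}f\big((tr_j\sqrt{\mu_j})_j\big)$ over the roots of unity $t^P=1$ and $r_j^{\mu_j+1}=1$. This takes at most $P2^{|\mu|}$ evaluations.

Averaging over $t$ keeps the homogeneous parts of degrees $|\mu|+iP$, $i\ge0$. By Cauchy's estimate on $|t|=2$, those with $i\ge1$ contribute at most $2^{-P}e^{O(L)}$. In degree $|\mu|$, averaging over $r$ keeps only $s^\mu$, because $\mu_j'\equiv\mu_j\pmod{\mu_j+1}$ forces $\mu_j'\ge\mu_j$.

For a suitable $P=O(L)$ we thus obtain $\prod_j\mu_j^{\mu_j/2}\,[s^\mu]f$ to the required accuracy. The prefactor is at least $\sqrt{\mu!}$. ∎

### Proof of Proposition 5

We use induction on $k$. Depth zero is trivial. Assume the statement below depth $k$. Then $\mathbb Ez_k=M_k\mathbb Eh_{k-1}+m_k$ is computable. Every expansion below has $e^{O(L)}$ terms of size $e^{O(L)}$, and errors in previously computed values are amplified by at most $e^{O(L)}$. So it suffices to increase the constant $a$ for those values.

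**Step 1: Forms with $\theta_k=0$.** Write $X=\omega_k\cdot\nu_k+Y$, with $Y$ admissible of depth $k-1$. Put $\Theta=\frac12\omega_k^\top\Sigma_k(h_{k-1})\omega_k$, a quadratic polynomial in $h_{k-1}$. With $\zeta$ denoting the noise, we have $\|h_{k-1}\|\le C(\sqrt n+\|\zeta\|)$, and so

$$|\Theta|\le CL\Big(1+\frac{\|\zeta\|^2}n\Big),\qquad\|\nabla\Theta\|\le\frac{CL}{\sqrt n}\Big(1+\frac{\|\zeta\|}{\sqrt n}\Big).$$

All fixed moments of $e^{|\Theta|}$, $|e^Y|$ and $|e^X|$ are thus $e^{O(L)}$. Part 2 of Lemma 2, Gaussian integration over $(\eta_k,\xi_k)$, and Hölder's inequality give

$$|\mathbb Ee^X-\mathbb Ee^{\Theta+Y}|\le e^{O(L)-cn^{1/6}}.$$

This is negligible, because $L\le2n^{1/8}$.

For $m=O(L)$, the Poincaré inequality gives $\|\Theta-\mathbb E\Theta\|_{L^{2m}}=O(L^{3/2}/\sqrt n)\le n^{-1/4}$. Replacing $e^{\Theta-\mathbb E\Theta}$ by its Taylor polynomial of degree $m-1$ therefore costs at most $e^{O(L)}n^{-m/4}$, and $m=O(L/\log n)$ suffices.

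The Taylor polynomial has $n^{O(m)}=e^{O(L)}$ monomials in $\bar h=h_{k-1}-\mathbb Eh_{k-1}$, with coefficients of size $e^{O(L)}$. Each

$$\mathbb E[\bar h^\mu e^Y]=\mu!\,[s^\mu]\,\mathbb Ee^{s\cdot\bar h+Y}$$

is computable by Lemma 9, since $\mu!\le n^{2m}$. The same argument computes $\mathbb E\Theta$.

**Step 2: Sparse forms.** Let $\theta_k$ be supported on a set $S$ with $|S|=O(L)$. Let $X^-$ be $X$ with $\theta_k$ set to zero. Put $y=(z_k-\mathbb Ez_k)_S$ and

$$\psi(y)=\prod_{j\in S}\exp\big(\theta_{k,j}[\sigma(\mathbb Ez_{k,j}+y_j)-\sigma(\mathbb Ez_{k,j})]\big).$$

Let $A$ be a large constant, and let $H_\mu$ be the orthonormal Hermite polynomials on $\mathbb R^S$. Then

$$c_\mu:=\mathbb E[H_\mu(y/A)e^{X^-}]=\sqrt{\mu!}\,[s^\mu]f,\qquad f(s)=e^{-s\cdot s/2}\,\mathbb Ee^{s\cdot y/A+X^-}.$$

By Step 1 and Lemma 9, $c_\mu$ is computable for $|\mu|=O(L)$.

Integrating out $\xi_k$ first, and then using concentration, gives

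$$|\mathbb Ee^{s\cdot y/A+X^-}|\le\exp\Big(O(L)+\frac{C\|\mathrm{Re}\,s\|^2}{A^2}-\tfrac12\|\mathrm{Im}(s/A+\omega_k)\|^2\Big).$$

Hence $|f(s)|\le\exp(O(L)+\varrho^2\|s\|^2/2)$ for all $s$, where $\varrho^2=1-1/(2A^2)<1$. Cauchy's estimate with radii $\sqrt{\mu_j}/\varrho$ and Stirling's bound yield

$$|c_\mu|\le e^{O(L)}\varrho^{|\mu|}\prod_{j\in S}2(1+\mu_j)^{1/4},\qquad\text{so that}\qquad\sum_{|\mu|>m}|c_\mu|\le e^{O(L)}\varrho^{m/2}.$$

The complex measure $\mathbb E[e^{X^-};\,y/A\in\cdot\,]$ has density $\sum_\mu c_\mu H_\mu$ relative to the standard Gaussian measure, because the Fourier transforms agree. By Parseval's identity,

$$\mathbb E[\psi(y)e^{X^-}]=\sum_\mu c_\mu\hat\psi_\mu,$$

where $\hat\psi_\mu$ are the Hermite coefficients of $\psi(A\,\cdot)$. These are $e^{O(L)}$, since $|\psi(y)|\le e^{O(\sqrt L)\|y\|}$. Each is a product of one-dimensional integrals, computable by Riemann sums. Truncation at degree $m=O(L)$ leaves at most $2^{m+|S|}=e^{O(L)}$ terms, so the sum is computable.

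Its first-order Taylor coefficients in $\theta_k$, at $X^-=0$, give $\mathbb Eh_k$. Multiplying by a scalar of size $e^{O(L)}$ corrects the centering and gives $\mathbb Ee^X$.

**Step 3: General forms.** By Step 2 and Lemma 9, all covariances of $(h,z)$ up to layer $k$ are computable. The derivatives of the means in $o$ are computable by difference quotients. Indeed, their second derivatives are polynomially bounded, as one sees by differentiating twice the joint density of $(\eta,z)$. That density is a product of standard Gaussian densities evaluated at $\eta_l$ and at $z_l-F_l(\sigma(z_{l-1})+o_{l-1},\eta_l)$. By Proposition 3, $T$ and $T^{-1}$ are computable.

Let $J$ map a vector $x$ to the coefficients of the form with $\alpha_k=x$ and all other influences zero. Its $\theta_k$-block is the identity. Compute $\hat J$ with the same block and $\|\hat J-J\|\le1/n$. Put

$$c_1=\min\Big(\frac1{10},\frac{c_0}{2+c_0}\Big),\qquad\bar\theta_j=\max\Big(|\theta_{k,j}|,\frac1n\Big),\qquad w_j=\max\big(0,\lfloor c_1\log_2(1/\bar\theta_j)\rfloor\big).$$

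Let $\theta_{k,j}(t)=t^{w_j}\theta_{k,j}$, and let $X(t)$ have coefficients $(\theta,\omega)+\hat J(\theta_k(t)-\theta_k)$. Then $X(1)=X$.

Let $|t|\le2$. Entries of $\theta_k$ of modulus above one are unchanged, and the others satisfy $|\theta_{k,j}(t)|\le|\theta_{k,j}|^{1-c_1}$. By Hölder's inequality, $X(t)$ has squared norm $O(n^{1/10}L)\le n^{1/3}$. Its influences are those of $X$ with $\alpha_k$ replaced by $\theta_k(t)$, up to a vector of norm at most one. Since $(2+c_0)(1-c_1)\ge2$, we get $\Xi(X(t))=O(L)$.

The computed covariances give a polynomial $V(t)$ within distance one of $\mathbb EX(t)^2$ on $|t|\le2$. By Theorem 4, the entire function

$$\Psi(t)=e^{-V(t)/2}\,\mathbb Ee^{X(t)}$$

is bounded by $e^{O(L)}$ on $|t|\le2$. Also $\mathbb Ee^X=e^{V(1)/2}\Psi(1)$ and $|V(1)|=O(L)$. It therefore suffices to compute the Taylor coefficients of $\Psi$ up to a degree $m=O(L)$.

Let $\mathcal S$ be the family of sets $S$ of top neurons with $\sum_{j\in S}w_j\le m$. Since $2^{-2w_j/c_1}\le C\bar\theta_j^2$,

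$$|\mathcal S|\le2^{2m/c_1}\prod_j\big(1+2^{-2w_j/c_1}\big)\le2^{2m/c_1}\exp\Big(C\sum_j\bar\theta_j^2\Big)=e^{O(L)}.$$

The family is closed under taking subsets. So it can be listed in $e^{O(L)}$ operations, and its members have size $O(L)$. With $\bar h_j=h_{k,j}-\mathbb Eh_{k,j}$, define

$$\tilde\Psi(t)=e^{-V(t)/2}\sum_{S\in\mathcal S}\mathbb E\Big[e^{X(t)^-}\prod_{j\in S}\big(e^{\theta_{k,j}(t)\bar h_j}-1\big)\Big].$$

Summing over all sets $S$ would give $\Psi$, and each omitted term is $O(t^{m+1})$ at zero. So $\Psi$ and $\tilde\Psi$ have the same coefficients up to degree $m$.

For $|t|\le1$, the form $X(t)$ is admissible. Expanding the products expresses $\tilde\Psi(t)$ through $e^{O(L)}$ admissible sparse forms. By Step 2, $\tilde\Psi$ is computable and bounded by $e^{O(L)}$ on the unit disc. A discrete Fourier transform over $P>m$ points of the circle $|t|=1/2$ recovers these coefficients with error $2^{-P}e^{O(L)}$. Taking $P=O(L)$ completes the induction. ∎

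### Proof of Theorem 1

By Lemma 2, it suffices to approximate the law of $z_{K+1}$ in (2), with $o=0$. Write $z_{K+1}=\mathbb Ez_{K+1}+y+\xi_{K+1}$. The vector $y\in\mathbb R^d$ is centered, independent of $\xi_{K+1}$, and $C$-Lipschitz in the noise. By Proposition 5, the mean is computable, and so is $\mathbb Ee^{is\cdot y}$ for real $s$ of norm $O(\sqrt L)$.

Let $r=C_1\sqrt{\log(1/\varepsilon)}$, with $C_1$ large, and take a grid of mesh $e^{-r^2}$ in $[-r,r]^d$. We seek a probability measure $\mu$ on the grid whose Fourier transform is within $Ce^{-cr^2}$ of that of $y$, in real and imaginary part, at the $O(r^{2d})$ frequencies

$$s\in\tfrac{\pi}{4r}\mathbb Z^d,\qquad\|s\|_\infty\le r.$$

After rounding the data to $O(L)$ bits, this is a linear program of size $e^{O(L)}$. It is feasible, because by concentration the law of the grid point nearest to $y$ is a solution. A vertex can be found deterministically in polynomial time (Grötschel, Lovász and Schrijver, 1988). It has $O(r^{2d})=O(\log^d(1/\varepsilon))$ atoms.

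Compare $\mu*\mathcal N(0,I)$ with the law of $y+\xi_{K+1}$. The $8r$-periodizations of their densities differ uniformly by at most $Ce^{-cr^2}$. Indeed, the low Fourier coefficients are matched, and the others are damped by $e^{-\|s\|^2/2}$. Both measures give mass at most $Ce^{-cr^2}$ to the complement of $[-4r,4r]^d$. So their total variation distance is at most $Ce^{-cr^2}$.

Their fourth moments are $O(r^4)$. By (1) and the Cauchy–Schwarz inequality, their $\mathbb W_2$-distance is at most $Ce^{-cr^2}$. Translate $\mu*\mathcal N(0,I)$ by the computed mean and undo the rescaling of Section 5. For $C_1$ large enough, the resulting mixture is within $\varepsilon$ of $p_{nn(\mathcal X)}$. The total cost is $e^{O(L)}=(n/\varepsilon)^{O(1)}$. ∎
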